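# The Deployment Complexity of α-Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline guarantees for learning a Nash equilibrium of an $m$-player α-potential game from data anchored at a known policy carry a factor exponential in $m$. We determine how this cost falls when the learner may collect data $K$ times. Suppose each player has $A$ actions, the potential has range $R$, and each deployment returns $n$ samples. In the many-player regime, the minimax total exploitability is

$$m\alpha+\min\Big\{m,\ \frac RK\sqrt{\frac{mA}{\log n}}\Big\}$$

up to a factor $m^{o(1)}$, and up to constants on a polynomial range of parameters. In particular, a small constant exploitability per player costs $\exp(m/K^{2+o(1)})$ samples. Thus $m^{1/2+o(1)}$ deployments are necessary and sufficient for polynomial sample complexity. We prove a corresponding law, $R^2/(K^2\log n)$, for KL-regularized games. The upper bounds are attained by mirror descent that occasionally moves its data anchor. The lower bounds hold for every algorithm and rest on a potential built from a randomized search tree.

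## 1 Introduction

In an α-potential game, one function tracks every player's gain from a unilateral deviation, up to an error α (Monderer and Shapley, 1996; Guo et al., 2023). Approximate equilibria can then be found by local ascent. This makes the class a natural place to look for learning guarantees that scale to many players.

Chen and Zhang (2026a) study this question offline. They point out that the usual coverage conditions refer to an unknown equilibrium and cannot be checked, and they anchor coverage at a known reference policy instead. With KL regularization of strength $1/\eta$, they obtain a $1/n$ rate multiplied by $e^{\eta(m-1)}$. Their guarantee therefore becomes informative only after exponentially many samples. They also remark that the anchor could be an earlier iterate that has already been validated.

That remark suggests a way around the exponential factor: learn from the available data, deploy the result, and anchor again. Coverage remains verifiable because the learner chooses each anchor. Deployments are expensive, however, and avoiding them is the purpose of offline learning. We therefore ask:

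> How many times must data be collected before the potential structure removes the curse of multiagents, and what is achievable with fewer collections?

We answer both questions up to subpolynomial factors. Our contributions are as follows.

- **Re-Anchored Mirror Descent.** We give an algorithm that needs no pessimism and no coverage of an unknown policy. It reaches average exploitability $\alpha+\epsilon$ with polynomially many samples and $O(\epsilon^{-1}\sqrt{mA/\log m}+A\epsilon^{-2})$ deployments. It handles contexts through function approximation, and needs no function class when there is one context (Theorem 5.1).
- **Lower Bounds for All Learners.** We prove nearly matching lower bounds, with and without regularization. They hold even for a centralized learner that chooses its own action profiles and observes noiseless rewards (Theorem 6.1). With one deployment, exponentially many samples are needed under every data distribution.
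- **The Tradeoff Between Deployments and Samples.** Together these results give the minimax law in the abstract and place the transition to polynomial sample complexity at $K=m^{1/2+o(1)}$ (Corollaries 6.2 and 6.3).

## 2 Related Work

**Potential Games.** Cen et al. (2022) analyze entropy-regularized natural policy gradient with exact payoff evaluations, and Zhang et al. (2022) study a log-barrier version. Our updates are of these two types. The closest work on few rounds is Xiong and Singh (2026), who reuse samples through importance weighting. Under an additional nondegeneracy assumption, they reach an ε-Nash equilibrium in $O(m^{1/4}R\epsilon^{-3/4})$ communication rounds. We measure total exploitability and make no such assumption.

Known exponential lower bounds for potential games concern exact or very precise equilibria (Babichenko and Rubinstein, 2020) or particular dynamics (Anagnostides et al., 2026). We know of no earlier characterization of the tradeoff between rounds and samples for approximate equilibria of these games.

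**General-Sum Games.** Offline learning is possible under unilateral coverage of an equilibrium (Cui and Du, 2022), or under reference-anchored coverage (Chen and Zhang, 2026b). Without structure, even a fully adaptive learner needs $2^{\Omega(m)}$ queries to make most players approximately content (Rubinstein, 2016). Our results show that exact potential games remain exponentially hard for any constant number of deployments.

## 3 Preliminaries

### 3.1 Games and Objectives

There are $m$ players, each with $A\ge2$ actions. A context $x\sim\rho$ is drawn and a profile $\boldsymbol a\in[A]^m$ is played. Player $i$ receives a reward in $[0,1]$ with mean $r_i(x,\boldsymbol a)$. For a product policy π, write

$$g_i^\pi(x,a)=\mathbb E_{\boldsymbol a_{-i}\sim\pi_{-i}(\cdot|x)}\,r_i(x,a,\boldsymbol a_{-i}),\qquad V_i^\pi(x)=\langle\pi_i,g_i^\pi\rangle-\eta^{-1}\mathrm{KL}(\pi_i\|\pi_i^{\rm ref}).$$

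The reference policy is known, and its probabilities are at least $\nu_{\min}>0$. We allow $\eta=\infty$, the unregularized game, in which case $\pi^{\rm ref}$ is uniform. The total exploitability is

$$\mathrm{Gap}_\eta(\pi)=\sum_{i=1}^m\mathbb E_{x\sim\rho}\Big[\max_{\pi_i'}V_i^{\pi_i',\pi_{-i}}(x)-V_i^\pi(x)\Big].$$

The average exploitability is $\mathrm{Gap}_\eta/m$. Constants $c,C>0$ may change from line to line. They are absolute when $\eta=\infty$ and depend only on η otherwise.

### 3.2 The α-Potential Structure

The game is an α-potential game of range $R$ if there is a function $\Phi(x,\boldsymbol a)\in[0,R]$ such that

$$\big|r_i(x,\boldsymbol a')-r_i(x,\boldsymbol a)-\Phi(x,\boldsymbol a')+\Phi(x,\boldsymbol a)\big|\le\alpha$$

whenever $\boldsymbol a$ and $\boldsymbol a'$ differ only in coordinate $i$. We impose this in each context, and extend Φ to product policies by expectation. The learner knows α and $R$ but not Φ.

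We may assume $\alpha\le1$ and $0<R\le2m$. The case $\alpha=0$, $R=m$ contains all exact potential games. Identical-interest games have $R=1$.

### 3.3 Learning Model

The learner makes $K$ deployments. In each, it chooses a behavior policy, possibly correlated and depending on earlier data. It then receives $n$ independent samples of the context, the profile and all $m$ rewards. Finally it outputs a product policy $\hat\pi$. The case $K=1$ is offline learning with a behavior policy of the learner's choice. The reference policy in the objective never changes.

Our upper bounds cover two settings.

- In the *regression setting*, the learner has finite classes $\mathcal Q_i\ni r_i$ of $[0,1]$-valued functions, each of size at most $|\mathcal Q|$.
- In the *model-free setting*, there is one context and no function class. We then set $|\mathcal Q|=1$ in all bounds.

## 4 Data Coverage and Re-Anchoring

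The factor $e^{\eta(m-1)}$ is the price of covering all regularized policies at once. An ascent method only needs to cover its next few iterates. The following elementary lemma describes the region that one product policy covers.

**Lemma 4.1.** *Let π and μ be product distributions with $\pi_i\le e^\Lambda\mu_i$ for all $i$ and $\sum_i\|\sqrt{\pi_i}-\sqrt{\mu_i}\|_2^2\le4\beta$. Then for every $\kappa\in(0,1]$ and every $i$,*

$$\mathbb E_{\mu_{-i}}\big[(\pi_{-i}/\mu_{-i})^{1+\kappa}\big]\le\exp\big(36\beta e^{\kappa\Lambda}\big).$$

Both hypotheses can be checked by the learner. Informally, $n$ samples cover a ball of radius $\sqrt{\log n}$ in this metric.

After a suitable barrier is added to an exact potential, total exploitability ε forces a slope of about $\varepsilon/\sqrt{mA}$ in the same metric. Each deployment should then raise the potential by $\varepsilon\sqrt{\log n/(mA)}$. Comparing this with $R/K$ suggests the law in the abstract. Section 5 makes the argument rigorous, and Section 6 shows that no other method does substantially better.

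## 5 Re-Anchored Mirror Descent

### 5.1 The RAMD Algorithm

For a distribution $p$ on $[A]$, let $\langle f,f'\rangle_p=\sum_ap(a)f(a)f'(a)$, with norm $\|\cdot\|_p$. Define

$$h_i(p)=-\eta^{-1}\mathrm{KL}(p\|\pi_i^{\rm ref})\quad(\eta<\infty),\qquad h_i(p)=\tau\sum_a\log(Ap(a))\quad(\eta=\infty).$$

The parameters $\beta,\lambda,\tau,\xi,\gamma,T$ are fixed in Appendix B.2.

**Algorithm 1: Re-Anchored Mirror Descent (RAMD).** Start from $\pi=\pi^{\rm ref}$. For $k=1,\dots,K$:

1. **Deployment.** Deploy the anchor $\mu=\pi$ and collect $n$ samples.
2. **Self-play.** At each context that is not frozen, set $\ell=0$. Repeat the following at most $T$ times, while $\ell<\sqrt\beta$.
   - Each player forms an estimate $\hat g_i\in[0,1]^A$ of $g_i^\pi$.
   - Each player chooses $q_i$ to minimize $\mathrm{Var}_{\pi_i}(q_i+\nabla h_i(\pi_i))$ subject to $\|q_i-\hat g_i\|_\infty\le\alpha/2+\xi$. Let $z_i$ be $q_i+\nabla h_i(\pi_i)$ minus its $\pi_i$-mean.
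   - Let $W=(\sum_i\|z_i\|_{\pi_i}^2)^{1/2}$. If $W\le\lambda$, freeze the policy at this context permanently.
   - Otherwise update $\pi_i(a)\propto\pi_i(a)e^{\gamma z_i(a)}$ for all $i$, and add $\gamma W$ to ℓ.

Output the final policy.

**Estimation.** In the regression setting, $\hat g_i$ is the least-squares fit to the current batch, averaged over $\pi_{-i}$.

In the model-free setting, each inner step uses $\lfloor n/T\rfloor$ fresh samples from the batch. The estimate $\hat g_i(a)$ is the sample mean of player $i$'s reward weighted by

$$\frac{\mathbf 1\{a_i=a\}}{\mu_i(a)}\cdot\frac{\pi_{-i}(\boldsymbol a_{-i})}{\mu_{-i}(\boldsymbol a_{-i})},$$

clipped to $[0,1]$. This version runs in polynomial time.

The choice of $q_i$ discards the part of the gradient that could be caused by bias or estimation error. As a result, accurate estimates make every update increase the true regularized potential. The estimated game need not have a potential.

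### 5.2 Statistical Guarantees

**Theorem 5.1.** *Let $N=mK(1+1/R)\log(3|\mathcal Q|)/\nu_{\min}$, and suppose $C\log N\le\log n\le m$. In both settings, RAMD with suitable parameters satisfies each of the following.*

$$\text{(a)}\qquad\mathbb E\,\mathrm{Gap}_\infty(\hat\pi)\le m\alpha+C\frac RK\sqrt{\frac{mA}{\log n}}+C\sqrt{\frac{mAR}K}.$$

$$\text{(b)}\qquad\mathbb E\,\mathrm{Gap}_\infty(\hat\pi)\le m\alpha+C\frac RK\sqrt{\frac{mA\log N}{\log n}}\;N^{C\log N/\log n}.$$

$$\text{(c)}\qquad\mathbb E\,\mathrm{Gap}_\eta(\hat\pi)\le C\Big(m\alpha^2+\frac{R^2}{K^2\log n}\Big)\qquad(\eta<\infty).$$

The hypothesis asks only for a polynomial batch size. The last term of (a) is dominated when $K\log n\le R$. Part (b) covers larger $K$.

## 6 Limits of Re-Anchoring

### 6.1 Lower Bounds

**Theorem 6.1.** *Let $b\ge2$ and $L\ge1$ be integers with $b^L>K$. Put*

$$B=bL,\qquad H=(45b)^L,\qquad R'=\min\{R,\ m/B^3\},$$

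*and suppose $n\ge H$. In each case below, every learner with $K$ deployments of size $n$ suffers the stated loss on some exact potential game with one context and range $R$.*

*(a) If $m\ge CB^6A\log n$, then*

$$\mathbb E\,\mathrm{Gap}_\infty(\hat\pi)\ge c\min\Big\{\frac mB,\ \frac{R'}H\sqrt{\frac{mA}{\log n}}\Big\}.$$

*When $R\le1$, the game can be taken to have identical interests.*

*(b) If $R=m$, $A\ge2B$ and $m\ge CB^4H^2\log n$, then $\mathbb E\,\mathrm{Gap}_\infty(\hat\pi)\ge cm$.*

*(c) Let $\eta<\infty$ and $A=2$, with uniform reference. If $m\ge CB^6\log n$ and $R'\ge CBH\log n$, then*

$$\mathbb E\,\mathrm{Gap}_\eta(\hat\pi)\ge c\min\Big\{\frac m{B^2},\ \frac{R'^2}{H^2\log n}\Big\}.$$

One can choose $b$ and $L$ so that $B=K^{o(1)}$ and $H=K^{1+o(1)}$. For $K=1$ and $R=m$, the theorem gives exploitability at least $cm$ whenever $n\le e^{cm}$, with or without regularization.

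Let $\mathfrak G_\eta$ be the minimax expected total exploitability in the model-free setting, over α-potential games of range $R$ with uniform reference.

**Corollary 6.2 (Minimax law).** *Fix $\delta\in(0,1)$, and let constants depend on δ. Let $m\to\infty$ with $A\log n\le m^{1-\delta}$, $K\le m^{1/\delta}$, $1\le R\le m$ and $n\ge m^C$. Put $G=(R/K)\sqrt{mA/\log n}$.*

1. *If $K\log n\le R$, or if $n$ is superpolynomial in $m$, then*
$$\mathfrak G_\infty=\Theta(m\alpha)+m^{o(1)}\min\{m,G\}.$$
2. *If $K\log n\le R$ and $R,G\le m^{1-\delta}$, then $\mathfrak G_\infty=\Theta(m\alpha+G)$.*
3. *If $\eta<\infty$ is fixed, $\alpha=0$, $A=2$ and $K\log n\le Rm^{-\delta}$, then*
$$\mathfrak G_\eta=m^{o(1)}\min\Big\{m,\ \frac{R^2}{K^2\log n}\Big\}.$$

**Corollary 6.3 (Square-root threshold).** *Let $n^*$ be the least batch size with which $K$ deployments achieve $\mathbb E\,\mathrm{Gap}_\infty\le\epsilon m$ in all exact potential games with one context. Take either*

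- *$A=\lceil\log^2K\rceil$ and ε a sufficiently small absolute constant, or*
- *$A=2$ and $\epsilon=1/\log^2K$.*

*Fix $\delta>0$. As $K\to\infty$, uniformly over $m\ge K^{2+\delta}$,*

$$n^*=\exp\big(m/K^{2+o(1)}\big).$$

*For $K=\lceil m^{1/2+\delta}\rceil$, the batch size $n^*$ is polynomial in $m$.*

Any payoff-based learning dynamics with polynomially many samples per iteration is a learner in our model. The lower bound of $m^{1/2-o(1)}$ iterations therefore applies to all such dynamics.

### 6.2 Proof Sketch of Theorem 6.1

**Hidden Profiles.** We draw random profiles $v_1,\dots,v_J$ with $J=b^L$. The potential depends only on the normalized agreements $s_j$ between the played profile and each $v_j$. Until the learner has information about $v_j$, all its samples have $|s_j|\le1$. The potential is designed to reveal at most one new profile per deployment.

**The Obstacle of Bounded Rewards.** The standard hard functions for nonconvex optimization are sums of $J$ links, and many links can be active at once. One player could then change the potential by far more than the slope that certifies exploitability. Rescaling the rewards into $[0,1]$ would lose a power of $K$.

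**A Search Tree.** We instead let the potential be the expected reward of a randomized $b$-ary search for a small coordinate. The search inspects only $B$ coordinates, which bounds each player's influence. Wherever its route is sensitive to a coordinate, a steep ramp in that coordinate creates a profitable deviation. Otherwise the search reaches one leaf with probability one, and that leaf creates the deviation.

## 7 Conclusion

With a constant number of deployments, potential games require exponentially many samples, as general games do. The exponent then falls as $m/K^{2+o(1)}$, and re-anchored mirror descent attains this tradeoff.

Several refinements remain open. We do not know whether the $m^{o(1)}$ factor is real, or whether the threshold holds at constant accuracy with only two actions. The regularized lower bound requires $K\log n$ to be below $R$, and we have not optimized the dependence on η. Multi-step games are not treated.

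## A Additional Related Work

**Deployments and Sample Reuse.** Deployment complexity has been studied for single-agent reinforcement learning (Huang et al., 2022) and for zero-sum games (Qiao and Wang, 2024). Reusing one batch within a divergence ball is the idea behind Metelli et al. (2018) and the reweighted gradient queries of Carmon et al. (2023). RAMD uses the same idea.

**Parallel Optimization.** Hiding a sequence of random directions goes back to Nemirovski (1994). Carmon et al. (2020) built chains for stationary points, including the device of treating large negative coordinates as progress, which we borrow. Zhou et al. (2025) extended such chains to polynomially many parallel queries, and Brânzei and Li (2022) studied local search in rounds.

A global Lipschitz constraint limits the length of these chains. For example, the weakly convex lower bound of Liu (2026) eventually stops growing with the objective's range. Bounded rewards impose such a constraint here, and Lemma B.4 is the new ingredient that handles it.

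## B Proof

Sections B.1–B.3 prove the upper bound, Sections B.4–B.7 prove the lower bound, and Section B.8 derives the corollaries. We write $\mathrm{osc}(f)=\max f-\min f$.

### B.1 Proof of Lemma 4.1

For $y\ge0$,

$$y^{1+\kappa}-1-(1+\kappa)(y-1)\le9\max\{1,y^\kappa\}(\sqrt y-1)^2.$$

For $y\le4$, the inequality $y^\kappa\le1+\kappa(y-1)$ bounds the left side by $(y-1)^2\le9(\sqrt y-1)^2$. For $y\ge4$, the left side is at most $y^{1+\kappa}\le4y^\kappa(\sqrt y-1)^2$.

Taking $y=\pi_j/\mu_j$ and averaging gives

$$\mathbb E_{\mu_j}(\pi_j/\mu_j)^{1+\kappa}\le1+9e^{\kappa\Lambda}\|\sqrt{\pi_j}-\sqrt{\mu_j}\|_2^2.$$

Multiply over $j\ne i$. ∎

### B.2 Stability and Potential Ascent

The three parts of Theorem 5.1 use the following choices, where $C_1$ is a large constant.

| Part | Λ | κ | $S$ |
|---|---|---|---|
| (a) | $13$ | $1$ | $1$ |
| (b) | $\log(5N)$ | $\max\{1/\Lambda,\ C_1\log N/\log n\}$ | $K\beta/(2R)$ |
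| (c) | $6\eta$ | $1$ | $K\beta/(2R)$ |

In all three parts, set

$$\beta=\frac{\kappa e^{-\kappa\Lambda}\log n}{72},\qquad\lambda=\max\Big\{\frac{2R}{K\sqrt\beta},\ \sqrt{\frac{2R}{KS}}\Big\},\qquad\tau=\frac\lambda{\sqrt{mA}},$$

$$\xi=\frac12\min\Big\{1,\frac\lambda{\sqrt m}\Big\},\qquad\gamma=\frac{c\min\{1,\lambda^2\}}{m^3},\qquad T=\lceil S/\gamma\rceil.$$

The hypothesis on $n$ ensures $\kappa\le1$ and $\kappa\log n\ge C_1\log N$. Since $\beta\le m$, we have $\lambda\ge2R/(K\sqrt m)\ge1/N$ and $10/\tau\le5N$. Hence $T$ and $1/\xi$ are at most $N^C$, with $C$ independent of $C_1$.

When $\eta=\infty$, we may assume $A\tau\le1$. Otherwise $\lambda\sqrt{mA}>m$, and every policy satisfies the bound proved below.

Fix a context for the rest of this subsection.

**Lemma B.1 (Stability).** *Whatever the estimates are, all iterates satisfy $\|z_i\|_\infty\le13$. If $\eta=\infty$, then $\pi_i(a)\ge\tau/10$. If $\eta<\infty$, then $\mathrm{osc}\log(\pi_i/\pi_i^{\rm ref})\le3\eta$. Whenever an estimate is requested at π under anchor μ,*

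$$\mathbb E_{\mu_{-i}}(\pi_{-i}/\mu_{-i})^{1+\kappa}\le n^{\kappa/2}.\tag{1}$$

*Proof.* We have $\mathrm{osc}(q_i)\le1+\alpha+2\xi\le3$.

Suppose $\eta<\infty$, and take $\gamma\le\eta$. Up to an additive constant, an update replaces $\log(\pi_i/\pi_i^{\rm ref})$ by $(1-\gamma/\eta)\log(\pi_i/\pi_i^{\rm ref})+\gamma q_i$. This preserves the oscillation bound, which in turn gives $|z_i|\le6$.

Suppose $\eta=\infty$, and assume inductively that $\pi_i\ge\tau/10$. Then

$$z_i(a)=q_i(a)-\langle\pi_i,q_i\rangle+\tau/\pi_i(a)-A\tau\in[\tau/\pi_i(a)-4,\ 13].$$

By Jensen's inequality and Hoeffding's lemma, the normalizer $Z_i=\mathbb E_{\pi_i}e^{\gamma z_i}$ lies in $[1,e^\gamma]$ for $\gamma\le1/40$. If $\pi_i(a)\le\tau/5$, then $z_i(a)\ge1$ and this probability does not decrease. Otherwise it stays above $e^{-5\gamma}\tau/5\ge\tau/10$.

We now verify the hypotheses of Lemma 4.1. In parts (b) and (c), the bounds just proved give $\pi_i\le e^\Lambda\mu_i$. In part (a), fewer than $1/\gamma$ updates have occurred since the deployment, and each raises a log-probability by at most $13\gamma$.

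Write an update as $\pi_i^+=\pi_i(1+d_i)$. Since $Z_i\ge1$,

$$\big\|\sqrt{\pi_i^+}-\sqrt{\pi_i}\big\|_2^2\le\|d_i\|_{\pi_i}^2=\frac{\mathrm{Var}_{\pi_i}(e^{\gamma z_i})}{Z_i^2}\le4\gamma^2\|z_i\|_{\pi_i}^2.$$

The stacked vector $(\sqrt{\pi_i})_i$ therefore moves by at most $2\gamma W$ per update. Its distance from the anchor is at most $2\ell<2\sqrt\beta$. Lemma 4.1 and the choice of β give (1). ∎

**Lemma B.2 (Ascent).** *Suppose all estimates at this context satisfy $\|\hat g_i-g_i^\pi\|_\infty\le\xi$. Then the context is frozen by the end of the run. Its total exploitability is at most $m\alpha+4\lambda\sqrt{mA}$ if $\eta=\infty$, and at most $C(m\alpha^2+\lambda^2)$ if $\eta<\infty$.*

*Proof.* Let $\Psi(\pi)=\Phi(\pi)+\sum_ih_i(\pi_i)$. Then $\Psi(\pi^{\rm ref})\ge0$ and $\Psi\le R$.

*Step 1: One update.* Put $\phi_i(a)=\Phi(a,\pi_{-i})$. The α-potential property gives $\mathrm{osc}(\phi_i-g_i^\pi)\le\alpha$. A constant shift of $\phi_i$ is therefore feasible in the problem defining $q_i$.

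The vector $z_i$ is the minimum-norm point of a convex set that contains the centered version of $\phi_i+\nabla h_i$. Thus

$$\langle\phi_i+\nabla h_i,z_i\rangle_{\pi_i}\ge\|z_i\|_{\pi_i}^2.$$

We have $d_i=\gamma z_i+O(\gamma^2)$ uniformly, and both $d_i$ and $z_i$ have $\pi_i$-mean zero. Expanding $\prod_i(1+d_i)$ gives

$$\Phi(\pi^+)-\Phi(\pi)\ge\sum_i\langle\phi_i,d_i\rangle_{\pi_i}-CRm^2\gamma^2.$$

Also $h_i(\pi_i^+)-h_i(\pi_i)\ge\langle\nabla h_i,d_i\rangle_{\pi_i}-C\gamma^2$. For the barrier, this follows from $\log(1+d)\ge d-d^2$ and $A\tau\le1$. For the KL term, the remainder is $\eta^{-1}\mathrm{KL}(\pi_i^+\|\pi_i)\le\eta^{-1}\|d_i\|_{\pi_i}^2$.

Since $\mathrm{osc}(\phi_i+\nabla h_i)\le12$ and $W>\lambda$, we obtain

$$\Psi(\pi^+)-\Psi(\pi)\ge\gamma W^2-Cm^3\gamma^2\ge\gamma W^2/2.$$

*Step 2: One deployment.* A deployment without freezing ends with $\ell\ge\sqrt\beta$ or after $T$ updates. It raises Ψ by more than

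$$\min\{\lambda\sqrt\beta/2,\ S\lambda^2/2\}\ge R/K.$$

This cannot happen $K$ times.

*Step 3: The frozen policy.* Here $W\le\lambda$ and $\|q_i-g_i^\pi\|_\infty\le\alpha/2+2\xi$. If $\eta=\infty$, player $i$'s exploitability is at most

$$\alpha+4\xi+A\tau+\max_a\Big(z_i(a)-\frac\tau{\pi_i(a)}\Big)\le\alpha+4\xi+A\tau+\frac{\|z_i\|_{\pi_i}^2}{4\tau},$$

by the AM–GM inequality. Summing over $i$ proves the first claim.

If $\eta<\infty$, let $z_i^*$ be the centered version of $g_i^\pi+\nabla h_i$, so that $|z_i^*|\le4$. By the Gibbs variational formula, player $i$'s exploitability equals

$$\eta^{-1}\log\mathbb E_{\pi_i}e^{\eta z_i^*}\le C\|z_i^*\|_{\pi_i}^2\le C\big(\|z_i\|_{\pi_i}+\alpha/2+2\xi\big)^2.$$

Summing proves the second claim. ∎

### B.3 Closing the Upper Bound

**Lemma B.3 (Estimation).** *Over the data and an independent context, the probability that some estimate has error above ξ is at most $N^Cn^{-\kappa/2}$. The constant $C$ does not depend on $C_1$.*

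*Proof.* By Lemma B.1, all anchor probabilities are at least some $p_{\min}\ge N^{-C}$.

In the model-free setting, condition on the samples used earlier. By (1), each weighted reward has $(1+\kappa)$th moment at most $n^{\kappa/2}/p_{\min}$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum X_j|^p\le2\sum\mathbb E|X_j|^p$ for independent centered variables and $p\in[1,2]$. With Markov's inequality, one coordinate of one estimate fails with probability at most

$$\frac{8n^{\kappa/2}}{p_{\min}\,\xi^2\,\lfloor n/T\rfloor^\kappa}.$$

Take a union bound over at most $KTmA$ coordinates.

In the regression setting, let $e(x)$ be the squared regression error at $x$, averaged under the relevant anchor and summed over deployments and players. Apply the standard bound for realizable least squares over a finite class, conditionally on earlier batches. It gives $\mathbb E\,e(x)\le CKm\log(3|\mathcal Q|)/n$.

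By Hölder's inequality, (1), and the fact that regression errors are at most one, every estimate at $x$ satisfies

$$\|\hat g_i-g_i^\pi\|_\infty^{1+1/\kappa}\le\sqrt n\,e(x)/p_{\min}.$$

Markov's inequality bounds the failure probability by $(N^Cn^{-\kappa/2})^{1/\kappa}$. This implies the claim. ∎

*Proof of Theorem 5.1.* By Lemma B.1, the exploitability at any context is at most $4m$. For large $C_1$, estimation failures therefore contribute at most $N^{-2}\le\min\{\lambda,\lambda^2\}$ to the expectation. Otherwise Lemma B.2 applies.

Substituting λ gives (a) and (c). For (b), use

$$\beta\ge\frac{\log n}{72e\Lambda}\,N^{-C_1\Lambda/\log n}.\qquad∎$$

### B.4 The Search-Tree Function

Let $J=b^L$ and $H_l=4(45b)^l$. Fix radii $1\le t_1\le\dots\le t_L$ whose slopes $\sigma_l=H_{l-1}/t_l$ satisfy $1\le\sigma_1\le\dots\le\sigma_L$. Put $t_0=\sigma_0=1$.

**The tree.** A node of level $l$ is an integer interval $I=(j,j+b^l]\subseteq(0,J]$, where $b^l$ divides $j$. For $l\ge1$, put $p_u=j+ub^{l-1}$. The children of $I$ are $I_u=(p_{u-1},p_u]$ for $u=1,\dots,b$, and its *pivots* are $p_1,\dots,p_{b-1}$.

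Every index below $J$ is a pivot of exactly one node. Its *class* is the corresponding pair $(l,u)$. The index $J$ forms its own class. There are at most $B$ classes.

**Scalar functions.** We use three kinds.

- The *leaf function* $\psi_0$ is a fixed odd $C^2$ function with $0\le\psi_0'\le1$. Its derivative is $1$ on $[-3,3]$ and $0$ outside $[-4,4]$.
- For $l\ge1$, the *switch* $\theta_l:\mathbb R\to[0,1]$ is even and $C^2$. It is $0$ for $|s|\le3$ and $1$ for $|s|\ge4t_l$. It satisfies $|\theta_l'|\le2/t_l$ and $|\theta_l''|\le C/t_l^2$.
- For $l\ge1$, the *ramp* $\psi_l$ is odd with $\psi_l'=5\sigma_l\chi_l^q$, where $q=\lceil\log_2H_L\rceil\le CB$. The cutoff $\chi_l:\mathbb R\to[0,1]$ is even and $C^1$, with $|\chi_l'|\le3$. It is $1$ for $1.5\le|s|\le8t_l$, and $0$ for $|s|\le1$ or $|s|\ge9t_l$.

For $l\ge1$ we have $|\psi_l|\le45H_{l-1}$. Considering the cases $\chi_l\ge1/2$ and $\chi_l<1/2$ separately gives

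$$|\psi_l''|\le6q(\psi_l'+1).\tag{2}$$

**The recursion.** For $s\in\mathbb R^J$ and a leaf $I=\{j\}$, set $F_I(s)=\psi_0(s_j)$. At a node of level $l\ge1$, write $\vartheta_u=\theta_l(s_{p_u})$ for $u<b$, and $\vartheta_b=0$. Set

$$F_I(s)=\sum_{u=1}^b\omega_uF_{I_u}(s)+\sum_{u<b}\psi_l(s_{p_u}),\qquad\omega_u=(1-\vartheta_u)\prod_{u'<u}\vartheta_{u'}.$$

Let $F$ be the function at the root.

**Lemma B.4.** *The function $F$ is $C^2$, satisfies $|F|\le4H$, and has the following properties.*

1. *At every node of level $l$, all partial derivatives of $F_I$ are nonnegative, and*
$$\|\nabla F_I\|_1\le9B\sigma_l,\qquad|d^\top\nabla^2F_I\,d|\le CB^2\sigma_l\|d\|_\infty^2.$$
*Also $\partial_jF=0$ when $|s_j|>9t_L$. The sum of $\partial_jF$ over any one class is at most $10\sigma_L$.*

2. *If $|s_j|\le1$ for all $j\ge k$, then $F(s)=F(s_1,\dots,s_k,0,\dots,0)$.*

3. *Suppose $|\bar s_J|\le2$. There are a node $I$ of some level $l$, an index $j_0$ with $|\bar s_{j_0}|\le6t_l$, and a set $P$ of fewer than $B$ pivots with the following property. Throughout the box $|s_j-\bar s_j|\le\frac14\max\{1,|\bar s_j|\}$, $j\in[J]$,*
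$$F(s)=F_I(s)+\sum_{j\in P}\psi_{l(j)}(s_j),\qquad\partial_{j_0}F_I(s)\ge\sigma_l.\tag{3}$$
*Here $l(j)$ is the level of the node with pivot $j$.*

*Proof.* The weights ω form the law of the first failure among independent coins with success probabilities $\vartheta_u$. They are multilinear in ϑ. Their first and second partial derivatives in ϑ have $\ell_1$-norm at most $2$ and $4$. Induction gives $|F_I|\le H_l$.

*Property 1.* Differentiating the recursion gives

$$\nabla F_I=\sum_u\omega_u\nabla F_{I_u}+\sum_{u<b}y_u\,e_{p_u},\qquad y_u=\psi_l'(s_{p_u})+\theta_l'(s_{p_u})\sum_{u'}\frac{\partial\omega_{u'}}{\partial\vartheta_u}F_{I_{u'}}.$$

The second term of $y_u$ has magnitude at most $4\sigma_l$. It is nonzero only where the first term equals $5\sigma_l$. Hence $0\le y_u\le9\sigma_l$. Moreover $y_u\ge\sigma_l$ for $1.5\le|s_{p_u}|\le8t_l$, and $y_u=0$ for $|s_{p_u}|>9t_l$.

When the recursion is unrolled, the weights of the nodes at each level sum to one. The leaves contribute at most $1$ in total, and the pivot terms of a class $(l,u)$ contribute at most $9\sigma_l$. This proves all the gradient claims.

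For $\|d\|_\infty\le1$, the second derivative along $d$ exceeds the bound for the children by at most

$$C\Big(\frac b{t_l}B\sigma_{l-1}+\frac{b^2}{t_l^2}H_{l-1}+bq\sigma_l\Big)\le CbB\sigma_l.$$

The three terms come from differentiating the weights once, the weights twice, and the ramps twice. Sum over levels.

*Property 2.* All switches and ramps at indices $j\ge k$ vanish at both points. A leaf $j>k$ lies in the child immediately to the right of the pivot $j-1$. Its weight contains the switch at $j-1\ge k$ as a factor, so that weight is zero.

*Property 3.* Descend from the root, maintaining $|\bar s_j|\le2$ at the right endpoint $j$ of the current node. Consider a node of level $l\ge1$.

If some pivot $j_0$ has $2<|\bar s_{j_0}|<6t_l$, stop. Throughout the box, $1.5<|s_{j_0}|<7.5t_l$, so $\partial_{j_0}F_I\ge\sigma_l$.

Otherwise move to the first child $I_u$ with $|\bar s_{p_u}|\le2$, which exists by the invariant. Throughout the box, the earlier pivots have magnitude at least $4.5t_l$, and $|s_{p_u}|\le2.5$. Hence $\omega_u=1$ there.

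If the descent reaches a leaf $\{j_0\}$, then $\psi_0'(s_{j_0})=1$ throughout the box. In either case, let $P$ consist of the pivots of the proper ancestors of the final node. ∎

### B.5 From the Function to a Game

Assign each index $j$ a set $\mathcal B_j$ of $A'$ actions.

- In parts (a) and (c) of Theorem 6.1, let $\mathcal B_j=[A]$ and $A'=A$.
- In part (b), let $A'=2$. Give each class its own pair of actions, with different pairs disjoint.

Draw $v_j\in\mathcal B_j^m$ uniformly and independently. For a large absolute constant $C_0$, define

$$w=C_0\sqrt{\frac{m\log n}{A'}},\qquad D=\frac mw,\qquad s_j(\boldsymbol a)=\frac1w\sum_{i=1}^m\Big(\mathbf 1\{a_i=v_{ji}\}-\frac{\mathbf 1\{a_i\in\mathcal B_j\}}{A'}\Big).$$

A unilateral deviation changes each $s_j$ by at most $1/w$. Also $s_j(v_j)\ge D/2$.

In every part of the theorem, the hypotheses give $m\ge CB^6A'\log n$. We may therefore assume that $w$ and $D$ exceed any fixed multiple of $B^3$, and that $w\ge C_0\log n$. The numbers $K,J,B,\sigma_L$ are all at most $H\le n$, and $n\ge90$.

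For a scale $\epsilon>0$ chosen later, put

$$\Phi(\boldsymbol a)=\epsilon w\big(F(s(\boldsymbol a))+4H\big),\qquad r_i(\boldsymbol a)=\tfrac12+\Phi(\boldsymbol a)-\Phi(1,\boldsymbol a_{-i}).$$

This is an exact potential game, and $\Phi\in[0,8\epsilon wH]$. By Lemma B.4(1), the rewards lie in $[0,1]$ if

$$\epsilon B\sigma_L\le1/18.\tag{4}$$

In part (b), a deviation affects at most two classes, so $\epsilon\sigma_L\le1/40$ suffices. If $\Phi\in[0,1]$, the whole argument also works with $r_i=\Phi$.

**Lemma B.5.** *Let $\bar s=\mathbb E_{\boldsymbol a\sim\hat\pi}s(\boldsymbol a)$. For every learner, with probability at least $0.9$, we have $|\bar s_J|\le1$ and $|s_j(v_{j'})|\le1$ for all $j\ne j'$.*

*Proof.* Consider a profile or product policy independent of $v_j$. Its value of $ws_j$ is a sum of $m$ independent centered variables, each bounded by $1$ and with variance at most $1/A'$. Bernstein's inequality gives

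$$\Pr(|s_j|>1/2)\le n^{-10}.\tag{5}$$

This handles the pairs $j\ne j'$.

Fix the learner's randomness, including that used to sample profiles. Run it with deployment $k$ answered using $F(s_1,\dots,s_k,0,\dots,0)$ in place of $F$. In this run, the profiles of deployment $k$ depend only on $v_1,\dots,v_{k-1}$. The output is independent of $v_J$, because $J>K$.

Apply (5) to every profile of deployment $k$ and every $j\ge k$, and to the output with $j=J$. Including the pairs above, there are at most $3n^3$ events.

Suppose none occurs. Then every profile of deployment $k$, and each of its unilateral neighbors, has $|s_j|\le1$ for all $j\ge k$. By Lemma B.4(2), all answers equal the true rewards. By induction on $k$, the modified run is the true run. ∎

Call a profile *typical* if $|s_j(\boldsymbol a)-\bar s_j|\le\frac18\max\{1,|\bar s_j|\}$ for all $j$. For any fixed hidden profiles and any product policy $\hat\pi$,

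$$\mathrm{Var}_{\hat\pi}(ws_j)\le\sum_i\hat\pi_i(v_{ji})+m/A'^2\le w|\bar s_j|+2m/A'.$$

Bernstein's inequality then gives

$$\Pr_{\hat\pi}(\boldsymbol a\text{ is not typical})\le2J\exp\big(-c\min\{w,\ w^2A'/m\}\big)\le n^{-9}.\tag{6}$$

The map $s$ sends a typical profile and all its unilateral neighbors into the box of Lemma B.4(3).

### B.6 Closing the Lower Bound: Unregularized Games

Take $t_l=\min\{H_{l-1},\ D/(720B^2)\}$. We show that, on the event of Lemma B.5,

$$\mathrm{Gap}_\infty(\hat\pi)\ge\epsilon m/16.\tag{7}$$

*Step 1: Local derivative bounds.* Apply Lemma B.4(3). Let $U=P\cup\{j_0\}$ and $M(s)=\sum_{j\in U}\partial_jF(s)$. On the box, (3) gives

$$M(s)\ge\sigma_l+\sum_{j\in P}\psi_{l(j)}'(s_j),\qquad\|\nabla F(s)\|_1\le9BM(s).$$

By (2) and $w\ge CB$, each $\psi_{l(j)}'+1$ changes by a factor at most $2$ over a distance $1/w$. Combine this with (2), (3) and the Hessian bound for $F_I$. For a unilateral deviation from a typical profile, the first-order Taylor remainder of $F$ is then at most $CB^2M(s)/w^2$.

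*Step 2: A common deviation.* Let $c_j=\mathbb E_{\hat\pi}[\partial_jF(s(\boldsymbol a))\mathbf 1\{\boldsymbol a\text{ typical}\}]$, and let $j^*$ maximize $c_j$ over $U$. Then

$$c_{j^*}\ge c_{j_0}\ge1/2,\qquad\mathbb E[M\,\mathbf 1\{\text{typical}\}]\le Bc_{j^*}.$$

Offer each player $i$ the deviation $v_{j^*i}$. This gives $\mathrm{Gap}_\infty(\hat\pi)\ge\epsilon w\,\mathbb E\,\Gamma(\boldsymbol a)$, where

$$\Gamma(\boldsymbol a)=\sum_i\big[F(s(v_{j^*i},\boldsymbol a_{-i}))-F(s(\boldsymbol a))\big].$$

*Step 3: The gain.* Since $s$ is additive over players, the $m$ increments of $s$ sum to $s(v_{j^*})-s(\boldsymbol a)$. Coordinates with nonzero derivative have $|s_j|\le9t_L$. For typical $\boldsymbol a$, Step 1 and Lemma B.5 therefore give

$$\Gamma(\boldsymbol a)\ge\frac D2\,\partial_{j^*}F-9B(1+9t_L)M-\frac{CB^2D}wM.$$

Taking expectations,

$$\mathbb E[\Gamma\,\mathbf 1\{\text{typical}\}]\ge c_{j^*}\Big(\frac D2-90B^2t_L-\frac{CB^3D}w\Big)\ge\frac D8.$$

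Always $|\Gamma|\le9B\sigma_LD\le9n^2D$. By (6), the other profiles cost at most $D/16$. This proves (7).

*Proof of Theorem 6.1(a).* For a small constant $c_0$, take

$$\epsilon=c_0\min\Big\{\frac1B,\ \frac{R'}{Hw}\Big\}.\tag{8}$$

The range of Φ is at most $R$. Since $\sigma_L\le\max\{1,720B^2H/D\}$ and $R'\le m/B^3$, we have $\epsilon B\sigma_L\le720c_0$, so (4) holds.

By (7), the stated bound holds on average over the hidden profiles. It therefore holds for some choice of them. ∎

*Proof of Theorem 6.1(b).* The hypothesis gives $D\ge720B^2H$, so all slopes equal $1$. Take $\epsilon=1/40$. The rewards are valid, the range is at most $wH/5\le m$, and (7) applies. ∎

### B.7 Closing the Lower Bound: Regularized Games

*Proof of Theorem 6.1(c).* Label the actions $\pm1$, so that $s_j(\boldsymbol a)=\langle v_j,\boldsymbol a\rangle/(2w)$. Keep ε as in (8). We first argue for any radii satisfying (4), and choose them in Step 3.

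*Step 1: A uniform bound.* With probability at least $0.9$, the following holds for every $j_0$ and every $\varphi\in\mathbb R^J$ with $\|\varphi\|_1\le1$ and $\varphi_{j_0}=0$:

$$\sum_iv_{j_0i}\tanh\Big(\eta\sum_j\varphi_jv_{ji}\Big)\ge-Cw.\tag{9}$$

To see this, condition on all hidden profiles except $v_{j_0}$. By the Rademacher contraction principle (Ledoux and Talagrand, 1991), the expected supremum of the negated sum is at most

$$\eta\,\mathbb E\max_{j\ne j_0}|\langle v_{j_0},v_j\rangle|\le\eta\sqrt{2m\log(2J)}.$$

Changing one sign changes the supremum by at most $2$. The bounded-differences inequality and a union bound over $j_0$ prove (9).

*Step 2: Distance to the best response.* Work on this event and that of Lemma B.5. Take $j_0$ and $l$ from Lemma B.4(3).

Put $c_j=\mathbb E_{\hat\pi}\partial_jF(s(\boldsymbol a))$. By (3) and (6), $c_{j_0}\ge\sigma_l/2$. By (4), $\epsilon\sum_jc_j\le1/2$. The global Hessian bound and (4) give

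$$\Delta_i:=\Phi(+1,\hat\pi_{-i})-\Phi(-1,\hat\pi_{-i})=\epsilon\sum_jc_jv_{ji}+O(B/w).$$

Player $i$'s regularized best response has mean action $y_i=\tanh(\eta\Delta_i/2)$. The function $\tanh$ is $1$-Lipschitz, and its derivative is bounded below on $[-\eta,\eta]$. Separating the term $j_0$ and applying (9) gives

$$\langle v_{j_0},y\rangle\ge c\,m\epsilon c_{j_0}-Cw-CBm/w.$$

Let $\bar a=\mathbb E_{\hat\pi}\boldsymbol a$. Then $\langle v_{j_0},\bar a\rangle=2w\bar s_{j_0}\le12wt_l$. Since $m\le w^2$, there are constants $c',C'$ depending only on η such that

$$\langle v_{j_0},y-\bar a\rangle\ge c'm\epsilon\sigma_l-C'Bwt_l.\tag{10}$$

*Step 3: The radii.* Put $\zeta=c'\epsilon D/(2C'B)$, and choose

$$t_l=\min\big\{H_{l-1},\ \sqrt{\zeta H_{l-1}}\big\},\qquad\text{so that}\qquad\sigma_l=\max\big\{1,\ \sqrt{H_{l-1}/\zeta}\big\}.$$

By (8) and $R'\le m/B^3$,

$$(\epsilon B\sigma_L)^2\le\max\{c_0^2,\ 2C'c_0/c'\}.$$

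Thus (4) holds for small $c_0$.

Next, $\epsilon D=c_0\min\{D/B,\ 2R'/(C_0^2H\log n)\}$. The two hypotheses of part (c) therefore ensure $\zeta\ge1$. Hence the radii are admissible, and $t_l\le\zeta\sigma_l$ for all $l\ge0$.

The right side of (10) is now at least $c'm\epsilon/2$. A player's regularized exploitability is $\eta^{-1}\mathrm{KL}(\hat\pi_i\|\pi_i^\dagger)$, where $\pi_i^\dagger$ is its regularized best response. By the Pinsker and Cauchy–Schwarz inequalities,

$$\mathrm{Gap}_\eta(\hat\pi)\ge\frac{\|y-\bar a\|_2^2}{2\eta}\ge\frac{\langle v_{j_0},y-\bar a\rangle^2}{2\eta m}\ge cm\epsilon^2.$$

This holds with probability at least $0.8$. Substituting (8) completes the proof. ∎

### B.8 Proofs of the Corollaries

*Proof of Corollary 6.2.* Here $N=m^{O(1)}$. The upper bounds follow from Theorem 5.1 and the fact that the reference policy has exploitability at most $m$. For $\eta=\infty$, use part (a) when $K\log n\le R$, and part (b) when $n$ is superpolynomial.

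For the lower bounds, take $b=\lceil(K+1)^{1/L}\rceil$, so that $H\le90^L(K+1)$.

- With $L=\lceil\sqrt{\log m}\rceil$, both $B$ and $H/K$ are $m^{o(1)}$. Theorem 6.1(a) and (c) give statements 1 and 3, apart from the term $m\alpha$.
- With $L=\lceil7/\delta^2\rceil$, we have $H=O(K)$ and $B^6=o(m^\delta)$. Then $R'=R$ and $m/B\ge G$, which gives statement 2 apart from the same term.

For the term $m\alpha$, we use Corollary 1.9 of Rubinstein (2016). It gives constants $\epsilon_1,\delta_1>0$ with the following property. In two-action $m$-player games, a randomized algorithm needs $2^{\Omega(m)}$ payoff queries to find a product policy at which all but a $\delta_1$ fraction of the players have exploitability at most $\epsilon_1$.

Our learner observes $mnK=2^{o(m)}$ payoffs. By Markov's inequality, its expected total exploitability must be $\Omega(m)$ on some such game. Multiplying the rewards by α gives an α-potential game with $\Phi=0$. Duplicating an action handles $A>2$. Hence $\mathfrak G_\infty\ge cm\alpha$. ∎

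*Proof of Corollary 6.3.* Apply Theorem 5.1(a) with $R=m$ and

$$\log n=C\max\Big\{\log N,\ \frac{mA}{\epsilon^2K^2}\Big\}.$$

Its last term is $Cm\sqrt{A/K}=o(\epsilon m)$. This proves both upper bounds.

For the lower bound, take $b=\lceil\log K\rceil$ and $L=\lceil\log(K+1)/\log b\rceil$. Then $B=o(\log^2K)$ and $H=K^{1+o(1)}$. Let

$$n=\Big\lfloor\exp\Big(\frac m{CB^4H^2}\Big)\Big\rfloor,$$

which is at least $H$ for large $K$, since $m\ge K^{2+\delta}$.

If $A=\lceil\log^2K\rceil$, Theorem 6.1(b) gives exploitability at least $cm$. If $A=2$, Theorem 6.1(a) gives at least $cm/B>m/\log^2K$. Smaller batches cannot do better, because a learner may discard samples. ∎
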